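# Palette-colouring: the cost of exact belief propagation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In palette-colouring, every vertex of a graph must find all $q$ colours on itself and its neighbours. Pelizzola, Pretti and van Mourik derived belief propagation equations for this problem, and reduced each off-diagonal entry of a message to a sum of $2^{q-2}$ products of linear functions of the incoming messages. We determine how far this reduction can be taken. At zero temperature, no formula of this kind is shorter at any vertex degree $d\ge q$, and for $q\ge4$ and $d\ge q+1$ theirs is the only one of that length. At $d=q-1$ the minimum is exactly half. The proof shows that the $n\times n$ permanent has tensor rank exactly $2^{n-1}$, so that Glynn's formula is optimal for every $n$. At finite positive temperature and $d\ge q-1$, at most a factor two can be saved. Under the strong exponential time hypothesis, no exact algorithm of any form lowers the base 2 at zero temperature as $d/q$ grows. In contrast, every message can be approximated to any relative accuracy in randomised polynomial time.

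## 1. Introduction

Palette-colouring models the storage of a file on a network. The file is cut into $q$ segments (colours), every node stores one of them, and every node must be able to collect all of them within one step. Bounkong, van Mourik and Saad [1] attacked the problem by Belief Propagation (BP) with single-variable messages, and Wong and Saad [2] studied its typical behaviour on random graphs.

Pelizzola, Pretti and van Mourik [3] worked out the BP algorithm that is exact on trees, whose messages depend on pairs of variables. Its main drawback is its cost. At a vertex of degree $d$, each entry of a message is a sum of $q^{d-1}$ products. In [3], an inclusion–exclusion argument brings this down to $2^{q-2}$ products for the off-diagonal entries. Here we ask whether a better manipulation exists.

The question contains a known problem in algebraic complexity. At zero temperature and $d=q-1$, the formula of [3] is Ryser's formula for the permanent [4]. We shall see that at $d=q$ it is, after a change of variables, Glynn's formula [5], which writes an $n\times n$ permanent as a sum of $2^{n-1}$ products. The least possible number of products is called the tensor rank of the permanent. The standard matrix-rank argument gives the lower bound $\binom{n}{\lfloor n/2\rfloor}$ [6, 7], and the value $2^{n-1}$ has been confirmed in small cases, including $n=3$ [8] and $n=4$ [9]. For general $n$, the earlier lower bounds known to us are of order $2^n/\sqrt n$.

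More is known about *symmetric* formulae, in which the same linear function is applied to every row. For these, Ranestad and Schreyer [10] proved the bound $2^{n-1}$, using quadrics that annihilate the form and have no common zero. Sums in disjoint variables were treated in [11], and the optimal symmetric formulae were classified in [12]. These results do not cover formulae that treat different rows differently.

In the current paper, we remove the symmetry assumption. Our argument adapts the idea of [10], replacing quadrics by functionals that act on two rows at a time and need not be symmetric. This gives the exact rank of the permanent, and from it the exact rank of the zero-temperature messages and of the cluster normalisation of [3], at every admissible degree. We then leave product formulae aside, and give a conditional lower bound for all exact algorithms and a polynomial-time approximation scheme. The proofs are collected in the appendices.

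## 2. Statement of the problem and product formulae

Let $C=\{1,\dots,q\}$ with $q\ge3$, and let $i$ be a vertex of degree $d\ge q-1$ with neighbourhood $\partial i$. The energy $\eta(x_i,x_{\partial i})$ is the number of colours absent from $i$ and its neighbours. At inverse temperature $\beta\in(0,\infty]$, the propagation equation of [3] is

$$m_{i\to j}(x_i,x_j)\ \propto \sum_{x_{\partial i\setminus j}} e^{-\beta\eta(x_i,x_{\partial i})}\prod_{l\in\partial i\setminus j} m_{l\to i}(x_l,x_i). \tag{1}$$

Let us fix the entry $(x_i,x_j)$ and put

$$R=C\setminus\{x_i,x_j\},\qquad k=|R|,\qquad n=d-1,\qquad b=e^{-\beta}.$$

Thus $k=q-2$ off the diagonal and $k=q-1$ on it. We write $a_1,\dots,a_n$ for the incoming vectors $m_{l\to i}(\cdot,x_i)$. With the convention $0^0=1$, the right-hand side of (1) is the multilinear form

$$T_n(a_1,\dots,a_n)=\sum_{x_1,\dots,x_n\in C} b^{\,|R\setminus\{x_1,\dots,x_n\}|}\prod_{s=1}^n a_s(x_s). \tag{2}$$

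The simplified equation (9) of [3] reads

$$T_n=\sum_{B\subseteq R}(b-1)^{|B|}\prod_{s=1}^n\ \sum_{x\in C\setminus B}a_s(x). \tag{3}$$

Equation (10) of [3] gives the normalisation of the cluster distribution, which determines the free energy shift $f_i$:

$$e^{-f_i}=\sum_{x_i\in C}\ \sum_{B\subseteq C\setminus x_i}(b-1)^{|B|}\prod_{l\in\partial i}\ \sum_{x\in C\setminus B}m_{l\to i}(x,x_i). \tag{4}$$

A *product formula of length $r$* for an $n$-linear form $T$ is an identity

$$T(a_1,\dots,a_n)=\sum_{t=1}^r\lambda_{t,1}(a_1)\cdots\lambda_{t,n}(a_n), \tag{5}$$

where the $\lambda_{t,s}$ are nonzero linear functions. The *rank* of $T$ is the least such $r$. Two formulae are regarded as the same if they have the same terms, as multilinear forms, up to order. Formula (3) has length $2^k$, and formula (4) has length $q2^{q-1}$.

We allow complex coefficients, which may depend on $\beta$, $d$, $x_i$ and $x_j$. By multilinearity, an identity valid for all positive messages is valid for all vectors. In (2), nothing is gained by letting the $\lambda_{t,s}$ depend on the remaining entries of the incoming messages, since these can be set to zero.

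## 3. Shortest product formulae

We begin with zero temperature, where the messages count perfect colourings.

**Theorem 1.** *Let $\beta=\infty$. Then*

$$\operatorname{rank}T_n=\begin{cases}0&\text{if } n<k,\\ 2^{k-1}&\text{if } n=k,\\ 2^k&\text{if } n\ge k+1.\end{cases}$$

*If $k\ge2$ and $n\ge k+2$, then (3) is the only product formula of length $2^k$.*

**Theorem 2.** *Let $\beta=\infty$. As a multilinear form in the $d$ incoming messages, $e^{-f_i}$ has rank $q2^{q-2}$ if $d=q-1$, and rank $q2^{q-1}$ if $d\ge q$.*

For $q=4$, the number of colours used in the experiments of [3], the zero-temperature values are as follows.

| Quantity | Length in [3] | Rank, $d=3$ | Rank, $d=4$ | Rank, $d\ge5$ |
|---|---|---|---|---|
| Off-diagonal entry | 4 | 2 | 4 | 4 |
| Diagonal entry | 8 | 0 | 4 | 8 |
| Cluster normalisation | 32 | 16 | 32 | 32 |

Both theorems come from the permanent, regarded as a multilinear form in the rows of a matrix. For $b=0$ and $n=k$, the form (2) is the permanent of the matrix with entries $a_s(x)$, $x\in R$. For $n=k+1$, we attach to a vector $a$ the $k+1$ coordinates

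$$z_x=a(x)\quad(x\in R),\qquad z_0=\sum_{x\notin R}a(x)+\frac12\sum_{x\in R}a(x). \tag{6}$$

A sequence of $k+1$ colours that covers $R$ either has one entry outside $R$ or repeats one colour of $R$. The permanent of the matrix with rows $z(a_1),\dots,z(a_{k+1})$ counts a sequence of the first type once. It counts a sequence of the second type twice, with weight $1/2$ each time. Hence

$$T_{k+1}(a_1,\dots,a_{k+1})=\operatorname{per}\big(z(a_1),\dots,z(a_{k+1})\big)\qquad(b=0). \tag{7}$$

In these coordinates the linear functions in (3) are $z_0+\frac12\sum_{x\in R}\pm z_x$. Up to a rescaling of the columns, (3) is therefore Glynn's formula [5],

$$\operatorname{per}A=2^{1-n}\sum_{\sigma\in\{\pm1\}^n,\ \sigma_1=1}\ \sigma_1\cdots\sigma_n\prod_{s=1}^n\sum_{x=1}^n\sigma_xA_{sx}. \tag{8}$$

The cluster normalisation involves $q$ permanents at once. Let $P_{n,g}$ be the sum of the permanents of $g$ matrices of size $n\times n$ in disjoint variables. We regard it as an $n$-linear form whose $s$-th argument consists of the $s$-th rows of all the matrices. Rank is not additive over such sums in general [13], so the case $g>1$ needs its own proof.

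**Theorem 3.** *For $n\ge2$ and $g\ge1$, the rank of $P_{n,g}$ is $g2^{n-1}$. For $n\ge3$, every product formula of length $2^{n-1}$ for a single permanent arises from (8) by replacing $A_{sx}$ with $\tau_xA_{sx}$ and dividing by $\tau_1\cdots\tau_n$, for some nonzero $\tau_1,\dots,\tau_n$.*

The usual argument separates the first $p$ rows from the others and finds $\binom np$ independent forms. We show that the contributions of $p=0,2,4,\dots$ add up. The details are in Appendix A, and Theorems 1 and 2 are deduced in Appendix B.

At positive temperature we obtain slightly less. We call a formula *symmetric* if each term has the form $c\,\lambda(a_1)\cdots\lambda(a_n)$, as is the case in (3).

**Theorem 4.** *Let $0<\beta<\infty$. The rank of $T_n$ is at least $2^{k-1}$ if $n\ge k$, and equals $2^k$ if $n\ge2k$. If $n\ge k+1$, every symmetric product formula for $T_n$ has length at least $2^k$.*

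This is also proved in Appendix B.

## 4. General exact and approximate algorithms

An algorithm need not evaluate a product formula. It may reuse partial results, exploit the positivity of the messages, or compute only their ratios. To cover these possibilities we assume the *strong exponential time hypothesis* (SETH): for every $\varepsilon>0$ there is a clause length $w$ such that no bounded-error randomised algorithm solves $w$-SAT on $N$ variables in time $O(2^{(1-\varepsilon)N})$.

We call an incoming message a *list message* if $m_{l\to i}(x_l,x_i)$ is the indicator of $x_l\in L$, for a nonempty proper subset $L$ of $C$. Such messages occur on trees once some colours have been fixed, as they are during decimation (see Appendix C).

**Theorem 5.** *Assume SETH. For every $\varepsilon>0$ there is a constant $c$ with the following property. Let $d(q)$ be efficiently computable, with $cq\le d(q)\le q^2$ for large $q$. Then no bounded-error algorithm computes the normalised zero-temperature message (1) exactly at degree $d(q)$ in time $O(2^{(1-\varepsilon)q})$, even if all incoming messages are list messages.*

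The proof reads inclusion–exclusion backwards, as a count of hitting sets. Cygan and coworkers [14] used a similar duality for the parity of the number of set covers.

The exponential cost is entirely due to the demand for exact values.

**Theorem 6.** *Let the incoming messages be nonnegative and rational, and let $b\in[0,1)$ be rational. There is a randomised algorithm that, given $0<\varepsilon<1$, computes $T_n$ within a factor $1\pm\varepsilon$ with probability at least $3/4$. Its running time is polynomial in $q$, $d$, $1/\varepsilon$ and the length of the input.*

Taking medians of repeated runs gives all entries of the message at once, with any desired confidence. The algorithm, described in Appendix D, samples the numbers of neighbours of each colour by a random walk whose weights are permanents. Barvinok [15] combined log-concave sampling and approximate permanents in a related way to count contingency tables.

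## 5. Summary and conclusions

We have shown that the simplified equations of [3] are essentially final. At zero temperature, the formulae for off-diagonal entries and for the cluster normalisation can be halved at degree $q-1$, and cannot lose a single term at any larger degree. The same argument gives the tensor rank of the permanent and all its optimal formulae for $n\ge3$. Under SETH, the base 2 is also optimal for arbitrary exact algorithms as $d/q$ grows, whereas approximation takes polynomial time.

Some limits should be noted. Rank counts products, and is not a lower bound on the size of general arithmetic circuits. At positive temperature, a factor of at most two remains undecided for non-symmetric formulae with $k\le n<2k$. Finally, the polynomial in Theorem 6 has high degree, and it would be useful to find a version fast enough to drive decimation in practice.

## Appendix A. Rank of the permanent

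Consider a product formula (5) with $r\ge1$. For $1\le p\le n$, let

$$U_p=\operatorname{span}\{\lambda_{t,1}\otimes\dots\otimes\lambda_{t,p}:\ 1\le t\le r\},$$

and let $U_0=\mathbb C$. Let $W_p$ be the span of the $p$-linear forms obtained from $T$ by fixing its last $n-p$ arguments. Then $W_p\subseteq U_p$ and $\dim U_p\le r$.

**Lemma 1.** *Let $\Sigma$ be a linear space of bilinear forms. Suppose that fixing all arguments of $T$ except two consecutive ones always gives an element of $\Sigma$, and that no product $\lambda_{t,p-1}\otimes\lambda_{t,p}$ lies in $\Sigma$. Then*

$$\dim U_p\ \ge\ \dim U_{p-2}+\dim W_p\qquad(2\le p\le n). \tag{A.1}$$

*Proof.* Consider the linear functionals on bilinear forms that vanish on $\Sigma$. For each $t$, those that also vanish on $\lambda_{t,p-1}\otimes\lambda_{t,p}$ form a proper subspace. Finitely many proper subspaces cannot cover a complex vector space. Hence some functional $Q$ vanishes on $\Sigma$ and on none of these $r$ products.

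Apply $Q$ to the last two factors of a $p$-linear form. This linear map sends each generator of $U_p$ to a nonzero multiple of the corresponding generator of $U_{p-2}$, so it maps $U_p$ onto $U_{p-2}$. By the first hypothesis, its kernel contains $W_p$. ∎

We apply the lemma to $P_{n,g}$, taking for $\Sigma$ the symmetric matrices with zero diagonal. The first hypothesis holds because $P_{n,g}$ is symmetric and vanishes when two arguments equal the same basis vector. The second holds because $\Sigma$ contains no matrix of rank one. Indeed, a symmetric matrix of rank one is a nonzero multiple of some $uu^{\mathsf T}$ with $u\ne0$, and so has a nonzero diagonal entry.

Let $1\le p\le n-1$. Fixing the last $n-p$ arguments at distinct basis vectors of one of the $g$ blocks leaves the permanent on the other $p$ columns of that block. These forms have disjoint sets of monomials, and all other choices of basis vectors give zero. Therefore

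$$\dim W_p=g\binom np. \tag{A.2}$$

For $g=1$ this also holds at $p=n$.

### A single permanent

Summing (A.1) over even $p$, and using $\dim U_0=1$, we obtain

$$r\ \ge\ \dim U_2+\sum_{p\ge4,\ p\text{ even}}\binom np\ \ge\ \sum_{p\text{ even}}\binom np=2^{n-1}. \tag{A.3}$$

Formula (8) attains this bound.

### Several permanents

The upper bound $g2^{n-1}$ follows from (8). If $n$ is even, we start from $\dim U_1\ge\dim W_1=gn$ and sum (A.1) over $p=3,5,\dots,n-1$. This gives $r\ge g\sum_{p\text{ odd}}\binom np=g2^{n-1}$.

For odd $n$ we need a better starting value. Let $\Sigma_g$ be the space of block-diagonal matrices with $g$ blocks of size $n$, each symmetric with zero diagonal.

**Lemma 2.** *If a space $U$ of $gn\times gn$ matrices is spanned by matrices of rank one and contains $\Sigma_g$, then $\dim U\ge g\big(1+\binom n2\big)$.*

*Proof.* We use induction on $g$, the case $g=0$ being empty. Write $\mathbb C^{gn}=E'\oplus E''$, where $E''$ is the last block. Since $U$ contains a nonzero matrix supported on that block, some rank-one generator $u\otimes v$ has $u\notin E'$.

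Choose projections $\pi_1,\pi_2$ onto $E'$ with $\pi_1u=0$ and $\pi_2E''=0$. The map $\pi_1\otimes\pi_2$ kills the last block of $\Sigma_g$. It also kills $u\otimes v$, which does not belong to $\Sigma_g$. Its kernel on $U$ thus has dimension at least $1+\binom n2$. The image of $U$ is spanned by matrices of rank one and contains $\Sigma_{g-1}$, so the induction hypothesis applies to it. ∎

For odd $n\ge3$ we have $W_2=\Sigma_g$, so Lemma 2 applies to $U_2$. Summing (A.1) over $p=4,6,\dots,n-1$ gives $r\ge g\sum_{p\text{ even}}\binom np=g2^{n-1}$.

### The case of equality

We first record an independence property.

**Lemma 3.** *Let $z_0,\dots,z_k$ be coordinates and let $\tau_1,\dots,\tau_k$ be nonzero. For $\sigma\in\{\pm1\}^k$ put $\lambda_\sigma=z_0+\sum_{x=1}^k\sigma_x\tau_xz_x$. If $p\ge k$, the $2^k$ forms $\lambda_\sigma^{\otimes p}$ are linearly independent.*

*Proof.* Let $v_0,\dots,v_k$ be the basis dual to the coordinates. Evaluate $\lambda_\sigma^{\otimes p}$ on the $k$ vectors $v_0+\sigma'_xv_x/\tau_x$ and on $p-k$ copies of $v_0$. The result is $\prod_x(1+\sigma_x\sigma'_x)$, which is nonzero exactly when $\sigma=\sigma'$. ∎

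Now let $g=1$, $n\ge3$ and $r=2^{n-1}$. By (A.3), $\dim U_2=1+\binom n2$, so $W_2=\Sigma$ has codimension one in $U_2$. The linear map $M\mapsto(M-M^{\mathsf T},\operatorname{diag}M)$ has kernel $\Sigma$. It therefore sends all the matrices $\lambda_{t,1}\otimes\lambda_{t,2}$ to nonzero multiples of a single pair $(K,D)$.

If $K\ne0$, then $K$ has rank two and every $\lambda_{t,1}$ lies in its column space. This contradicts $\dim U_1=n\ge3$. Thus $K=0$, and $\lambda_{t,2}$ is proportional to $\lambda_{t,1}$ for every $t$. Since the permanent is symmetric in its rows, the same holds with any $s$ in place of 2. Every term is therefore of the form $c_t\lambda_t^{\otimes n}$.

The vector of squared coefficients of $\lambda_t$ is a nonzero multiple of $D$. No entry of $D$ vanishes, because the $\lambda_t$ span a space of dimension $n$. After scaling the first coefficient to $\tau_1=1$, we get $\lambda_t=(1,\pm\tau_2,\dots,\pm\tau_n)$, with nonzero $\tau_x$ independent of $t$.

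By minimality no sign pattern occurs twice, so all $2^{n-1}$ patterns occur. By Lemma 3 the coefficients $c_t$ are uniquely determined, and so they are those of the rescaled formula (8). This proves Theorem 3. ∎

## Appendix B. Rank of the messages

Throughout this appendix, $e_x$ is the indicator vector of the colour $x$, and $e_0$ is the indicator vector of the colour $x_i$, which lies outside $R$.

### Proof of Theorem 1

For $n<k$ the form vanishes. For $n=k$ it is a $k\times k$ permanent, and we use Theorem 3 (the case $k=1$ is trivial).

Let $n\ge k+1$. Setting $n-k-1$ arguments equal to $e_0$ turns $T_n$ into $T_{k+1}$, and does not lengthen a product formula. The map (6) is onto, so (7) and Theorem 3 give rank at least $2^k$. Formula (3) gives equality.

For uniqueness, let $k\ge2$ and $n\ge k+2$, and take a formula of length $2^k$. By (3), $T_n$ depends on each argument only through the coordinates (6). The same is true of every $\lambda_{t,s}$. Otherwise there would be a vector $u$ with $z(u)=0$ and $\lambda_{t,s}(u)=1$. The substitution $a_s\mapsto a_s-\lambda_{t,s}(a_s)u$ would then preserve $T_n$ and remove a term.

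We may thus work in the coordinates $z$, with dual basis $v_0=e_0$ and $v_x$, $x\in R$. Choose any $k+1$ arguments and set the others equal to $v_0$. We obtain a formula for the permanent of size $k+1\ge3$. By Theorem 3, no term disappears and the result is a rescaled Glynn formula. Any two arguments belong to some such choice, so all factors within a term are proportional. Hence

$$T_n=\sum_{\sigma}c_\sigma\lambda_\sigma^{\otimes n},$$

with $\lambda_\sigma$ as in Lemma 3 and all $c_\sigma\ne0$.

The linear functions in (3) are $z_0+\frac12\sum_x\pm z_x$, so $T_n(v_x,v_x,\dots)=\frac14T_n(v_0,v_0,\dots)$ for $x\in R$. It follows that

$$\Big(\tau_x^2-\tfrac14\Big)\sum_\sigma c_\sigma\lambda_\sigma^{\otimes(n-2)}=0 .$$

As $n-2\ge k$, Lemma 3 gives $\tau_x^2=1/4$. The $\lambda_\sigma$ are therefore the functions in (3), and Lemma 3 shows that the coefficients agree as well. ∎

### Proof of Theorem 2

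The form (4) is a sum over $x_i$ of forms $T_d$ with $k=q-1$, and different values of $x_i$ involve disjoint variables. For $d=q-1$ it is $P_{q-1,q}$, which has rank $q2^{q-2}$.

For $d\ge q$, set $d-q$ of the messages equal to the Kronecker delta $\delta(x_l,x_i)$. By (7), what remains is $P_{q,q}$ composed with a surjective linear map in each argument. Its rank is $q2^{q-1}$, which is the length of (4). ∎

### Proof of Theorem 4

Restrict all arguments to the span of $e_0$ and the $e_x$, $x\in R$. We identify $e_0$ with the constant function 1 on the cube $\{0,1\}^R$, and $e_x$ with the coordinate function $y_x$. The arguments become arbitrary affine functions on the cube, and (3) becomes

$$T_n=\varphi(a_1\cdots a_n),\qquad \varphi(F)=\sum_{y}(b-1)^{k-|y|}F(y).$$

Put $\zeta_S=\prod_{x\in S}(1-by_x)$. The functional $\varphi$ factorises over the coordinates. In one coordinate it maps $1$, $1-by$ and $(1-by)^2$ to $b$, $0$ and $-b(1-b)$, respectively. Hence the matrix $\varphi(\zeta_S\zeta_{S'})$ is diagonal with nonzero diagonal entries.

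For $|S|,|S'|\le\lfloor n/2\rfloor$, these entries are values of $T_n$ in which the first $\lfloor n/2\rfloor$ arguments depend only on $S$ and the others only on $S'$. Each product contributes a matrix of rank at most one, so

$$\operatorname{rank}T_n\ \ge\sum_{p\le\lfloor n/2\rfloor}\binom kp .$$

This is at least $2^{k-1}$ for $n\ge k$, and equals $2^k$ for $n\ge2k$.

Now let $n\ge k+1$ and take a symmetric formula, discarding any terms that vanish after the restriction. Let $\epsilon_y$ denote evaluation at the point $y$. Suppose that $r_0$ terms are multiples of some $\epsilon_y^{\otimes n}$ and that $r_1$ terms are not. Subtracting the former from $T_n$, we find that the latter add up to

$$T'=\sum_{y\in X}\omega(y)\,\epsilon_y^{\otimes n},$$

with nonzero weights $\omega(y)$ and $|X|\ge2^k-r_0$. It suffices to prove $r_1\ge|X|$, and we may assume that $X$ is nonempty. Products of $n$ affine functions span all functions on the cube, so $T'\neq0$ and $r_1\ge1$.

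Let $\Sigma$ be the span of the $\epsilon_y\otimes\epsilon_y$ over the whole cube. Every $M\in\Sigma$ satisfies $M(e_x,e_x)=M(e_x,e_0)$. Thus $\lambda\otimes\lambda\in\Sigma$ forces $\lambda(e_x)\in\{0,\lambda(e_0)\}$ for all $x$, which makes $\lambda$ a multiple of some $\epsilon_y$. Lemma 1 therefore applies to $T'$ and its $r_1$ terms.

Let $h(p)$ be the dimension of the space of functions on $X$ given by polynomials of degree at most $p$, with $h(p)=0$ for $p<0$. The pairing $\sum_{y\in X}\omega(y)F(y)G(y)$ is nondegenerate, so

$$\dim W_p\ \ge\ h(p)+h(n-p)-|X|.$$

Next, take a function $G$ on $X$ that is orthogonal, in the unweighted pairing, to all polynomials of degree at most $n-p$, and extend it by zero to the cube. Its Fourier–Walsh expansion involves only degrees above $n-p$. Hence $(-1)^{|y|}G(y)$ has degree at most $k-1-(n-p)\le p-2$. This shows that $|X|-h(n-p)\le h(p-2)$, and so $\dim W_p\ge h(p)-h(p-2)$.

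Starting from $\dim U_0=1=h(0)$, inequality (A.1) now gives $\dim U_p\ge h(p)$ for all even $p\le n$. The largest such $p$ is at least $k$, and there $h(p)=|X|$. ∎

## Appendix C. Exact algorithms

We use two published results about hitting sets, that is, sets that meet every member of a given family of subsets of a $k$-element universe.

- Under SETH, for every $\delta>0$ there is $w$ such that one cannot decide in time $O(2^{(1-\delta)k})$ whether a family of sets of size at most $w$ has a hitting set of a given size [14].
- For all $w$ and $\delta>0$ there is a constant $c_0$ with the following property. Any such family can be transformed, in time $2^{\delta k}\operatorname{poly}(k)$, into at most $2^{\delta k}$ families on the same universe, each with at most $c_0k$ members. A set hits the original family if and only if it hits one of the new families. This is the sparsification lemma [16].

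We may assume $\varepsilon<1$. Take $w$ from the first result with $\delta=\varepsilon/3$, take $c_0$ from the second with $\delta=\varepsilon/2$, and put $c=c_0+2$. Suppose that an algorithm excluded by Theorem 5 exists. Let $q=k+1$ and $R=\{1,\dots,k\}$, and let $L_1,\dots,L_M\subseteq R$ be one of the sparse families. We may assume that its members are nonempty.

For $0\le p\le k$, append $p$ copies of $R$ to these lists. Let $Z^{(p)}$ be the number of ways of choosing one colour from each list so that $R$ is covered. By (3),

$$Z^{(p)}=\sum_{t=0}^k(-1)^{k-t}\,t^p\,H_t,\qquad H_t=\sum_{Y\subseteq R,\ |Y|=t}\ \prod_{s=1}^M|L_s\cap Y|.$$

This Vandermonde system determines all the $H_t$ in polynomial time. Moreover, $H_t>0$ exactly when there is a hitting set of size $t$.

It remains to obtain $Z^{(p)}$ from normalised messages. A bipartite matching computation decides whether it is zero, so suppose that it is not. Let $Z_t>0$ count the choices that cover $\{1,\dots,t\}$. Then $Z_k=Z^{(p)}$, and $Z_0$ is the product of the list sizes.

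Given $t\ge1$, append the lists $\{t+1\},\dots,\{k\}$. There are now at most $ck\le d(q)-1$ lists, and we reach exactly $d(q)-1$ by appending copies of $\{q\}$. The outgoing message satisfies

$$\frac{m_{i\to j}(q,q)}{m_{i\to j}(q,t)}=\frac{Z_t}{Z_{t-1}} .$$

The product of these $k$ ratios yields $Z^{(p)}$.

Each sparse family thus needs $O(k^2)$ messages, and polynomially many repetitions make the total error probability small. The hitting set problem is solved in time $2^{(1-\varepsilon/2)k}\operatorname{poly}(k)$, which contradicts the choice of $w$. This proves Theorem 5. ∎

Let us also check that list messages occur on partially coloured $d$-regular trees with $d\ge q+1$. Leave the neighbour $l$ of $i$ unfixed, and choose a neighbour $v\ne i$ of $l$. Leave exactly $|L|$ neighbours of $v$ unfixed, including $l$. Fix $v$ and its remaining neighbours so that together they show exactly the colours of $C\setminus L$. Proceeding outwards, fix all other vertices of the branch so that every constraint in it, except that of $v$, is satisfied by fixed vertices. The unfixed neighbours of $v$ must then take the colours of $L$ in some order. Hence $m_{l\to i}(x_l,x_i)$ is proportional to the indicator of $x_l\in L$.

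## Appendix D. Approximate messages

We rely on three published results.

- The permanent of a nonnegative rational matrix has a fully polynomial randomised approximation scheme [17].
- A homogeneous polynomial of degree $n\ge2$ with nonnegative coefficients is *Lorentzian* if and only if two conditions hold [18]. First, each partial derivative of order $n-2$ is a quadratic form with at most one positive eigenvalue. Second, whenever exponents $\nu,\nu'$ in its support have $\nu_x>\nu'_x$, there is $x'$ with $\nu_{x'}<\nu'_{x'}$ such that $\nu-e_x+e_{x'}$ is in the support. Products of nonnegative linear forms are Lorentzian. The class is closed under partial derivatives and polarisation, and its members are strongly log-concave [18].
- Let $\mu$ be a distribution on $n$-element sets with a strongly log-concave generating polynomial. Consider the walk that deletes a uniformly chosen element, and then adds one with probability proportional to the value of $\mu$ on the resulting set. Started at $S$, it is within total variation distance $\delta$ of $\mu$ after $O\big(n\log(1/(\delta\mu(S)))\big)$ steps [19].

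We first reduce to $b=0$. For each $x\in R$, add an argument with weight $b$ on $x$ and weight $1-b$ on $x_i$. In the zero-temperature sum, this argument contributes a factor 1 if $x$ occurs among the original colours, and a factor $b$ otherwise. This reproduces (2). From now on $b=0$, and $n$ denotes the new number of arguments.

Introduce one variable $\xi_x$ for each colour, and expand

$$F(\xi)=\prod_{s=1}^n\sum_{x\in C}a_s(x)\xi_x=\sum_\nu c_\nu\xi^\nu .$$

Then $c_\nu\prod_x\nu_x!$ is the permanent of the matrix in which the column $(a_s(x))_s$ appears $\nu_x$ times. Let $F_R$ consist of the terms of $F$ with $\nu_x\ge1$ for all $x\in R$, so that $T_n=F_R(1,\dots,1)$. Bipartite matching either shows that $F_R=0$, in which case we are done, or finds an exponent in its support.

The polynomial $F_R$ is Lorentzian. This is a case of a known closure property under truncation (see [20]), and the check is short. The support condition is inherited from $F$, since $\nu_x>\nu'_x\ge1$ implies $\nu_x-1\ge1$. Now let $|\alpha|=n-2$. If $\alpha_x\ge1$ for all $x\in R$, then $\partial^\alpha F_R=\partial^\alpha F$. If $\alpha_x=0$ for some $x\in R$, then $\partial^\alpha F_R$ vanishes on the hyperplane $\xi_x=0$, so it has at most one positive eigenvalue.

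Polarise $F_R$, using $n$ copies of each variable. An $n$-element set $S\subseteq C\times\{1,\dots,n\}$ with $\nu_x$ elements of colour $x$ receives the weight

$$\omega(S)=c_\nu\Big/\prod_x\binom n{\nu_x}$$

if it covers $R$, and weight zero otherwise. The weights add up to $T_n$. The mixing bound applies to $\mu=\omega/T_n$. By closure under derivatives, it also applies to $\mu$ conditioned on containing any given set. On the support, $\log(1/\mu(S))$ is polynomially bounded in the length of the input.

One step of the walk needs at most $qn$ weights. Zero weights are recognised exactly by matching, and the others are estimated by [17]. Relative accuracy $\delta'$, with total failure probability $\delta'$, changes the law of a step by $O(\delta')$ in total variation. The walk has polynomial length, so an inverse polynomial $\delta'$ suffices. We can therefore sample $\mu$ and its conditional distributions to any inverse polynomial accuracy in polynomial time.

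Finally, we pass from sampling to counting in the usual way, building a set $S$ one element at a time. At each of the $n$ stages, we sample $\mu$ conditioned on containing the elements chosen so far. We estimate the probabilities of all further elements to additive accuracy $\varepsilon/(100qn^2)$, and choose the most frequent one. Its empirical frequency is at least $1/(qn)$, so its probability is known to relative accuracy $\varepsilon/(50n)$. A sample containing it serves as the starting point of the next stage.

The product of the $n$ estimates approximates $\mu(S)$ to relative accuracy $\varepsilon/10$. One more permanent gives $\omega(S)$ to the same accuracy, and $T_n=\omega(S)/\mu(S)$. By Hoeffding's inequality, polynomially many samples keep the total failure probability below $1/4$. This proves Theorem 6. ∎

## References

1. S. Bounkong, J. van Mourik and D. Saad, Coloring random graphs and maximizing local diversity, *Phys. Rev. E* **74** (2006) 057101.
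2. K. Y. M. Wong and D. Saad, Minimizing unsatisfaction in colourful neighbourhoods, *J. Phys. A* **41** (2008) 324023.
3. A. Pelizzola, M. Pretti and J. van Mourik, Palette-colouring: a belief-propagation approach, arXiv:1104.4024 (2011).
4. H. J. Ryser, *Combinatorial Mathematics*, Mathematical Association of America (1963).
5. D. G. Glynn, The permanent of a square matrix, *European J. Combin.* **31** (2010) 1887.
6. N. Nisan and A. Wigderson, Lower bounds on arithmetic circuits via partial derivatives, *Comput. Complexity* **6** (1997) 217.
7. H. Derksen, On the nuclear norm and the singular value decomposition of tensors, *Found. Comput. Math.* **16** (2016) 779.
8. N. Ilten and Z. Teitler, Product ranks of the 3×3 determinant and permanent, *Canad. Math. Bull.* **59** (2016) 311.
9. J. I. Han, J.-H. Ju and Y. Kim, Recursive Koszul flattenings of determinant and permanent tensors, preprint (2025).
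10. K. Ranestad and F.-O. Schreyer, On the rank of a symmetric form, *J. Algebra* **346** (2011) 340.
11. E. Carlini, M. V. Catalisano and A. V. Geramita, The solution to the Waring problem for monomials and the sum of coprime monomials, *J. Algebra* **370** (2012) 5.
12. W. Buczyńska, J. Buczyński and Z. Teitler, Waring decompositions of monomials, *J. Algebra* **378** (2013) 45.
13. Y. Shitov, Counterexamples to Strassen's direct sum conjecture, *Acta Math.* **222** (2019) 363.
14. M. Cygan, H. Dell, D. Lokshtanov, D. Marx, J. Nederlof, Y. Okamoto, R. Paturi, S. Saurabh and M. Wahlström, On problems as hard as CNF-SAT, *ACM Trans. Algorithms* **12** (2016) 41.
15. A. Barvinok, Enumerating contingency tables via random permanents, *Combin. Probab. Comput.* **17** (2008) 1.
16. R. Impagliazzo, R. Paturi and F. Zane, Which problems have strongly exponential complexity?, *J. Comput. System Sci.* **63** (2001) 512.
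17. M. Jerrum, A. Sinclair and E. Vigoda, A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries, *J. ACM* **51** (2004) 671.
18. P. Brändén and J. Huh, Lorentzian polynomials, *Ann. of Math.* **192** (2020) 821.
19. N. Anari, K. Liu, S. Oveis Gharan and C. Vinzant, Log-concave polynomials II: high-dimensional walks and an FPRAS for counting bases of a matroid, *Ann. of Math.* **199** (2024) 259.
20. J. Ross, H. Süss and T. Wannerer, Dually Lorentzian polynomials, preprint (2023).
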